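# On the Consistency of Convex Methods that Couple the Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calibration theory deals with surrogate risks that can be minimized separately at each input. The ordinal regression methods in common use are not of this kind. They learn thresholds shared by all samples, or compare samples in pairs, and they often tune the prediction rule afterwards. We prove that no convex coupling of the samples improves the worst-case guarantee. Take any finite loss and any convex, suitably continuous functional of the joint law of the label and $d$ scores, and let the prediction rule be tuned on the true distribution. Then an ordinary convex surrogate with $d$ scores and a fixed randomized prediction rule does as well, up to an arbitrarily small error. As a consequence, we characterize the losses that admit a consistent convex method with one score. We also show that the zero-one loss on $k$ classes needs $k-1$ scores however the samples are coupled.

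## 1 Introduction

In ordinal regression the label takes one of $k$ ordered values. Most methods learn one real-valued score and cut the real line into $k$ intervals. The score may be learned jointly with the thresholds [3, 12, 17] or from comparisons between pairs of samples [9]. The thresholds are often refitted once the score is known [22].

Pedregosa, Bach and Gramfort [14] showed that threshold-based surrogates are consistent when the thresholds are *free*, that is, allowed to depend on the input. This amounts to learning $k-1$ scores. They also observed that the analysis breaks down for the *common* thresholds used in practice, because the risk can no longer be minimized one input at a time. They exhibited one surrogate that loses its consistency in that setting.

The same difficulty limits the general theory. Lower bounds on the number of scores that a convex method needs [6, 16] assume a pointwise surrogate and a fixed prediction rule. An objective that couples the samples behaves like a surrogate chosen *after* the distribution is known, so a distribution built to defeat the surrogate also changes it. Such adaptation can help: we will see that selecting among three surrogates can beat every single one. It is therefore natural to ask whether a well-designed coupling can replace free thresholds, or save scores for some other loss.

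We answer this question for all finite losses and all numbers of scores. Our main theorem (**Result 1**) states that coupled convex objectives with a tuned prediction rule have the same optimal worst-case excess risk as pointwise convex surrogates with a fixed one. We use it to characterize the losses for which one score suffices (**Result 2**) and to extend the known dimension lower bounds to coupled objectives (**Result 3**). Finally, we show that coupling can hurt: with four or more classes, no pairwise ranking loss that is differentiable at zero is consistent for the absolute error (**Result 4**).

**Notation.** We write $[k]=\{1,\dots,k\}$ with $k\ge2$, $\Delta_k$ for the probability simplex, $B_r$ for the closed Euclidean ball of radius $r$ in $\mathbb R^d$, and $\delta_u$ for a point mass. Inequalities between vectors are coordinatewise, and $\partial$ is the subdifferential. Convergence of measures is weak convergence.

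## 2 Problem Setting

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times[k]$, where $\mathcal X$ is any measurable space. Let $\eta(X)\in\Delta_k$ be the conditional law of $Y$. A loss $\ell:[k]\times[m]\to[0,1]$ gives the cost of each of $m$ predictions; other ranges are handled by rescaling. In ordinal regression $m=k$. Put $L_z=(\ell(y,z))_{y\in[k]}$. For $p\in\Delta_k$ and a randomized prediction $h\in\Delta_m$, put

$$H(p)=\min_z p^TL_z,\qquad \operatorname{reg}(p,h)=\sum_z h_z\,p^TL_z-H(p).$$

The Bayes risk is $\mathbb E H(\eta(X))$.

A method learns a bounded measurable *score* $f:\mathcal X\to\mathbb R^d$ by minimizing an objective. Many objectives have the form

$$\inf_{\theta\in\Theta}\ \mathbb E\,\Phi\big(Y_1,\dots,Y_b,\ f(X_1),\dots,f(X_b),\ \theta\big).\tag{1}$$

Here the $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $\Theta$ is a nonempty convex subset of a vector space. The function $\Phi$ is finite, non-negative and jointly convex in the scores and $\theta$.

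| Method | $b$ | Shared parameter $\theta$ |
|---|---|---|
| pointwise surrogate | $1$ | none |
| sum-of-loss or proportional odds, common thresholds | $1$ | thresholds |
| conditional value-at-risk of a convex surrogate | $1$ | a quantile of the loss |
| pairwise or listwise ranking | $\ge2$ | none |

We work with a larger class.

**Definition (Convex objective).** A *convex objective with $d$ scores* assigns a number $F(Y,U)\in[0,\infty)$ to a label $Y$ and a bounded random vector $U\in\mathbb R^d$. The number depends only on their joint law $\nu$, and we also write it $F(\nu)$. We require three properties.

- **(A1)** On any probability space, $U\mapsto F(Y,U)$ is convex.
- **(A2)** For every $r$, $F$ is continuous on the laws supported in $[k]\times B_r$.
- **(A3)** For all $M,\varepsilon>0$ there is $t>0$ such that $F(\nu)\le M$ and $e^{-t}\nu\le\nu'\le e^t\nu$ imply $F(\nu')\le F(\nu)+\varepsilon$.

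**Lemma 1.** *Every objective of the form (1) is a convex objective.*

We grant the method the best prediction rule for its score, chosen with full knowledge of $P$. If $\sigma$ is the joint law of $(f(X),\eta(X))$, the resulting excess risk is

$$\mathcal E(f)=J(\sigma):=\inf_{h:\mathbb R^d\to\Delta_m}\int\operatorname{reg}(p,h(u))\,d\sigma(u,p).\tag{2}$$

By density, the infimum is the same over measurable and over continuous $h$. Hence $J$ is concave and upper semicontinuous, with values in $[0,1]$. It is continuous when $u$ ranges over a fixed finite set. For a constant score and $\eta(X)\sim\mu$, it reduces to

$$J(\mu):=H\Big(\int p\,d\mu\Big)-\int H\,d\mu .$$

A sequence $(f_n)$ is *minimizing* if $F(Y,f_n(X))\to\inf_fF(Y,f(X))$. The worst-case excess risk of the method is

$$\operatorname{gap}(F)=\sup_P\ \sup_{(f_n)\text{ minimizing}}\ \limsup_n\ \mathcal E(f_n).\tag{3}$$

We call $F$ *consistent* if $\operatorname{gap}(F)=0$. This asks less than consistency with the learned thresholds or with any other particular rule. Our negative results therefore apply to all such rules.

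**Related work.** Calibration of pointwise surrogates is developed in [1, 16], and guarantees for inconsistent ones in [20]. Ramaswamy and Agarwal [16] introduced the convex calibration dimension and the feasible subspace lower bound, which was extended in [6]. Finocchiaro, Frongillo and Waggoner [5] characterized the losses that have a one-dimensional pointwise surrogate; see also [11].

Results on coupled objectives concern particular families. For common thresholds, consistency is known under model assumptions [15, 22]. Pairwise losses are studied in [8, 21], and tuned thresholds for binary labels in [13]. Losses that see several labels at the *same* input can reduce the dimension [2], but our objectives see one label per input. We know of no earlier lower bound covering all objectives of the form (1).

Two ingredients of our proof come from the theory of law-invariant risk measures. They are monotonicity under conditioning [7] and the link with cyclical monotonicity and optimal transport [4, 19]. We prove the versions that we need.

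## 3 Calibration of Coupled Objectives

We first identify what can be achieved without coupling. A *pointwise surrogate* is a vector $\Psi=(\Psi_1,\dots,\Psi_k)$ of convex functions $\mathbb R^d\to[0,\infty)$ that tend to infinity with $\|u\|$. Its risk is $\mathcal R_\Psi(f)=\mathbb E\Psi_Y(f(X))$, with infimum $\mathcal R^*_\Psi$. Surrogates on $\mathbb R^d$ without the growth condition are still convex objectives, so Result 1 will show that the condition costs nothing.

**Definition (Calibration gap).** The *fiber* of $\Psi$ at $u$ is the set of $p\in\Delta_k$ such that $u$ minimizes $p^T\Psi$. Let $\kappa(\Psi)$ be the supremum of $J(\mu)$ over measures $\mu$ supported on a single fiber. The *calibration gap* of $\ell$ with $d$ scores is $\kappa_d(\ell)=\inf_\Psi\kappa(\Psi)$.

**Lemma 2.** *The supremum $\kappa(\Psi)$ is attained and equals $\operatorname{gap}(\mathcal R_\Psi)$. For every $\varepsilon>0$ there are a continuous rule $h:\mathbb R^d\to\Delta_m$ and a constant $C$ such that, for all $P$ and $f$,*

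$$\mathbb E\operatorname{reg}\big(\eta(X),h(f(X))\big)\le\kappa(\Psi)+\varepsilon+C\big(\mathcal R_\Psi(f)-\mathcal R_\Psi^*\big).$$

### 3.1 Calibration with an arbitrary coupling

The next two lemmas use only (A1) and (A2). The second says that, to first order, a convex objective looks like a pointwise surrogate that depends on the current joint law.

**Lemma 3.** *If $Y$ is a function of a random variable $Z$, then $F(Y,\mathbb E[U\mid Z])\le F(Y,U)$.*

**Lemma 4.** *Given $r,\varepsilon>0$, there is $\tau>0$ with the following property. Let $\mathcal S\subset B_r$ be finite. To each law $\nu$ with full support on $[k]\times\mathcal S$ one can attach vectors $g_{y,s}(\nu)\in\mathbb R^d$, continuous in $\nu$, such that:*

*(i) if $(Y,S)\sim\nu$ and $U$ is any $B_r$-valued random vector on the same space, then*

$$F(Y,U)\ge F(Y,S)-\varepsilon+\mathbb E\langle g_{Y,S}(\nu),\,U-S\rangle;$$

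*(ii) there are convex differentiable functions $\Psi^\nu_y:\mathbb R^d\to\mathbb R$ with $\nabla\Psi_y^\nu(s)=g_{y,s}(\nu)$ for $s\in\mathcal S$, whose gradients are bounded by $2r/\tau$ and are $1/\tau$-Lipschitz.*

We can now state the main theorem.

**Result 1.** *For every loss $\ell$ and every convex objective $F$ with $d$ scores,*

$$\operatorname{gap}(F)\ge\kappa_d(\ell).$$

*Hence $\inf_F\operatorname{gap}(F)=\kappa_d(\ell)$. For every $F$ and $\varepsilon>0$, there are a pointwise surrogate $\Psi$ with $d$ scores, a fixed continuous rule $h$ and a constant $C$ such that, for all $P$ and $f$,*

$$\mathbb E\operatorname{reg}\big(\eta(X),h(f(X))\big)\le\operatorname{gap}(F)+\varepsilon+C\big(\mathcal R_\Psi(f)-\mathcal R_\Psi^*\big).$$

*If the scores are restricted to a ball $B_r$, then even without (A3) there is a distribution for which an exact minimizer $f$ has $\mathcal E(f)\ge\kappa_d(\ell)$.*

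*Proof.* By Lemma 2, it suffices to prove the first and last assertions. Write $\kappa=\kappa_d(\ell)$. We look for a distribution that defeats the surrogate which it itself induces through Lemma 4.

*Step 1: a bad distribution for each induced surrogate.* Fix $r,\varepsilon>0$ and $\alpha\in(0,1/2)$, and take $\tau$ from Lemma 4. Let $\mathcal S\subset B_r$ be a finite set that comes within distance $\rho=\varepsilon\tau/(4r)$ of every point of $B_r$. Put

$$\beta=\min\{\alpha,\ \varepsilon\tau/(4r^2)\},\qquad\Delta^\alpha=\{p\in\Delta_k:\ p_y\ge\alpha/k\text{ for all }y\},$$

and let $\lambda$ be the uniform probability measure on $\Delta^\alpha$. Let $N$ be the compact convex set of laws on $[k]\times\mathcal S$ whose masses are all at least $\alpha\beta/(k|\mathcal S|)$. For $\nu\in N$, define

$$\gamma_\nu(s,p)=\max_{v\in B_r}\Big\langle\sum_yp_y\,g_{y,s}(\nu),\ s-v\Big\rangle\ \in[0,4r^2/\tau].$$

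Let $\Sigma(\nu)$ be the set of probability measures $\sigma$ on $\mathcal S\times\Delta^\alpha$ such that:

- (a) the first marginal gives mass at least $\beta/|\mathcal S|$ to each point, and the second marginal is at least $\alpha\lambda$;
- (b) $\int\gamma_\nu\,d\sigma\le2\varepsilon$;
- (c) $J(\sigma)\ge\kappa-4\alpha$.

We claim that $\Sigma(\nu)$ is not empty. Suppose that $u$ minimizes $\psi=p^T\Psi^\nu$ over $B_r$, and that $s\in\mathcal S$ is within distance $\rho$ of $u$. For $v\in B_r$,

$$\langle\nabla\psi(s),s-v\rangle=\langle\nabla\psi(s),s-u\rangle+\langle\nabla\psi(s)-\nabla\psi(u),u-v\rangle+\langle\nabla\psi(u),u-v\rangle .$$

The first two terms are each at most $2r\rho/\tau$, and the third is at most zero. Therefore

$$\gamma_\nu(s,p)\le\varepsilon.\tag{4}$$

Thus every $p$ has a point $s(p)\in\mathcal S$ satisfying (4). We take the first in a fixed enumeration, which makes $s(p)$ measurable.

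Now consider

$$\tilde\Psi_y(u)=(1-\alpha)\Psi^\nu_y(u)+\frac\alpha k\sum_{y'}\Psi^\nu_{y'}(u)+\Big(\frac{2r}\tau+1\Big)\operatorname{dist}(u,B_r).$$

Up to an additive constant, this is a pointwise surrogate. The minimizers of $p^T\tilde\Psi$ are the minimizers over $B_r$ of $(p^\alpha)^T\Psi^\nu$, where $p^\alpha=(1-\alpha)p+\frac\alpha k\mathbf 1\in\Delta^\alpha$.

Since $\kappa(\tilde\Psi)\ge\kappa$, some fiber of $\tilde\Psi$ carries a measure with $J\ge\kappa$. Let $\mu$ be its image under $p\mapsto p^\alpha$. We have $|H(p^\alpha)-H(p)|\le\alpha$, so $J(\mu)\ge\kappa-2\alpha$. All points of the support of $\mu$ share a minimizer over $B_r$, so a single $s_0\in\mathcal S$ satisfies (4) for all of them. Let $\sigma$ be the mixture of

- $\delta_{s_0}\otimes\mu$, with weight $1-\alpha-\beta$;
- the law of $(s(p),p)$ for $p\sim\lambda$, with weight $\alpha$;
- $\operatorname{Unif}(\mathcal S)\otimes\lambda$, with weight $\beta$.

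Property (a) holds by construction. Property (b) follows from (4) and $4r^2\beta/\tau\le\varepsilon$. As $J$ is concave with values in $[0,1]$, we have $J(\sigma)\ge J(\mu)-\alpha-\beta$, which gives (c). This proves the claim.

*Step 2: a fixed point.* Each $\sigma\in\Sigma(\nu)$ induces a joint law of label and score,

$$\nu_\sigma(y,s)=\int_{\{s\}\times\Delta^\alpha}p_y\,d\sigma ,$$

which lies in $N$ by (a). Put $T(\nu)=\{\nu_\sigma:\sigma\in\Sigma(\nu)\}$. This set is nonempty, and it is convex because $J$ is concave. The measures $\sigma$ range over a compact set, and conditions (a)–(c) are closed in $(\nu,\sigma)$ because $g$ is continuous. So $T$ has a closed graph. By Kakutani's theorem [10], there are $\nu\in N$ and $\sigma\in\Sigma(\nu)$ with $\nu_\sigma=\nu$.

Let $X=(S,\eta)\sim\sigma$, and draw $Y$ from $\eta$. Then $(Y,S)\sim\nu$. For any $f$ with values in $B_r$, Lemma 4(i) and (b) give

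$$F(Y,f(X))\ge F(Y,S)-\varepsilon+\mathbb E\Big\langle\sum_y\eta_y\,g_{y,S}(\nu),\ f(X)-S\Big\rangle\ge F(Y,S)-3\varepsilon .\tag{5}$$

So the score $S$ is nearly optimal for $F$, while its excess risk is at least $\kappa-4\alpha$.

*Step 3: a single distribution.* Keep $\alpha$ fixed and apply Step 2 with $r=n$ and $\varepsilon=1/n$. Call the results $\sigma_n$ and $\nu_n$, and let $\mu_n$ be the second marginal of $\sigma_n$. Along a subsequence, $\mu_n$ converges to some $\mu_\infty\ge\alpha\lambda$.

Define $P$ by $X=(\eta,\xi)$, where $\eta\sim\mu_\infty$, $Y$ is drawn from $\eta$, and $\xi$ is independent and uniform on $[0,1]$. Let $F^*$ be the infimum of the objective under $P$. By Lemma 3, this infimum may be taken over functions of $\eta$ alone. By (A2) and density, it may be taken over continuous ones. For any such function, (5) applies once $n$ is large, and its objective value under $\mu_n$ converges to its value under $\mu_\infty$. Therefore

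$$\limsup_nF(\nu_n)\le F^*.\tag{6}$$

It remains to reproduce $\nu_n$ approximately under $P$. Given $t>0$, cover $\Delta^\alpha$ by finitely many closed balls centered in it, with diameter at most $t$ and $\mu_\infty$-null boundaries. Remove from each ball the preceding ones and intersect with $\Delta^\alpha$. Each nonempty cell $C$ obtained in this way is relatively open in a convex body, so $\lambda(C)>0$. Hence $\mu_n(C)/\mu_\infty(C)\to1$.

For $\eta\in C$, let $f_n(\eta,\xi)$ use $\xi$ to draw a score from $\sigma_n(\cdot\mid C)$. The law of $(Y,f_n(X))$ under $P$ is

$$\nu_n'(y,s)=\sum_C\sigma_n(s\mid C)\int_Cp_y\,d\mu_\infty .$$

On each cell, $p_y$ varies by a factor of at most $1+tk/\alpha$. So $\nu_n'$ and $\nu_n$ agree up to a factor $(1+tk/\alpha)(1+o(1))$, uniformly in $(y,s)$. Letting $t$ tend to zero slowly enough with $n$, we obtain $e^{-t_n}\nu_n\le\nu'_n\le e^{t_n}\nu_n$ with $t_n\to0$.

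By (6) and (A3), the sequence $(f_n)$ is minimizing. The risk of any rule under $\nu_n'$ is at least $e^{-t_n}$ times its risk under $\nu_n$. The Bayes risks $\int H\,d\mu_n$ converge to that of $P$. Hence $\liminf_n\mathcal E(f_n)\ge\kappa-4\alpha$. Since $\alpha$ is arbitrary, $\operatorname{gap}(F)\ge\kappa$.

*Step 4: bounded scores.* Keep $r$ fixed and let $\varepsilon,\alpha\to0$ in Step 2. A subsequence of the measures $\sigma$ converges to some $\sigma_\infty$ on $B_r\times\Delta_k$. By upper semicontinuity, $J(\sigma_\infty)\ge\kappa$. Let $X=(S,\eta)\sim\sigma_\infty$ and draw $Y$ from $\eta$. By (A2), inequality (5) passes to the limit for continuous $f$, and then extends to measurable $f$. So $S$ is an exact minimizer. □

### 3.2 Calibration with one score

The case $d=1$ contains the common-threshold and ranking-based methods of ordinal regression. We assume that each prediction is the unique optimum for some $p$. Predictions that fail this can be discarded one at a time without changing $H$ or $J$.

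**Result 2.** *The following are equivalent.*

1. *Some convex objective with one score is consistent for $\ell$.*
2. *$\kappa_1(\ell)=0$.*
3. *The predictions can be numbered so that the vectors $v_i=L_{i+1}-L_i$ satisfy $a_1v_1\le\dots\le a_{m-1}v_{m-1}$ for some positive numbers $a_i$.*
4. *For some numbering, a pointwise surrogate followed by rounding to the nearest element of $[m]$ is consistent.*

*Suppose that $\ell(y,z)=\varphi(|y-z|)$ on $[k]^2$, with $\varphi$ non-decreasing and $\varphi(0)<\varphi(1)$. Put $D_j=\varphi(j+1)-\varphi(j)$. Then these conditions hold if and only if*

$$D_jD_{j'}\le D_{j+1}D_{j'+1}\qquad\text{for all }j,j'\ge0\text{ with }j+j'\le k-3.\tag{7}$$

Condition 3 is the orderability condition of [5], where its link with pointwise surrogates is established. The new implications are $1\Rightarrow2\Rightarrow3$.

*Proof.* The implication $4\Rightarrow1$ is immediate, and $1\Rightarrow2$ is Result 1.

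For $2\Rightarrow3$, let $Q_z$ be the set of $p$ at which $z$ is optimal. Let $K_z^n\subset Q_z$ be the compact convex set on which $z$ beats every other prediction by at least $1/n$. These sets increase with $n$, and their union is dense in $Q_z$.

Fix a large $n$. For $p\in K^n_z$ and $p'\in K^n_{z'}$ with $z\ne z'$, the quantity $J(\frac12\delta_p+\frac12\delta_{p'})$ is bounded away from zero. Since $\kappa_1(\ell)=0$, some $\Psi$ has no fiber that meets two of these sets. Let $I_z$ be the set of $u$ whose fiber meets $K_z^n$. The $I_z$ are compact and disjoint.

They are also intervals. Suppose that $u$ lies strictly between a minimizer for $p$ and a minimizer for $p'$, with $p,p'\in K_z^n$, and pick $g_y\in\partial\Psi_y(u)$. Then $(p^Tg)(p'^Tg)\le0$. Some mixture of $p$ and $p'$ is therefore orthogonal to $g$, and it lies in the fiber at $u$.

One ordering of these intervals occurs for infinitely many $n$. Number the predictions accordingly. A vector $g$ of subgradients at a point between $I_i$ and $I_{i+1}$ satisfies $p^Tg>0$ on $K^n_z$ for $z\le i$, and $p^Tg<0$ on $K_z^n$ for $z>i$. Normalize $g$ and let $w_i$ be a limit point as $n\to\infty$. The cells $Q_z$ have nonempty interior and cover $\Delta_k$, so

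$$\bigcup_{z\le i}Q_z=\{p\in\Delta_k:p^Tw_i\ge0\},\qquad\bigcup_{z>i}Q_z=\{p\in\Delta_k:p^Tw_i\le0\}.\tag{8}$$

These sets are strictly nested in $i$, so the hyperplanes $w_i^\perp$ are distinct. By (8), a point of $\Delta_k$ lying on $w_i^\perp$ and on no other of them belongs to $Q_i\cap Q_{i+1}$. Such points span $w_i^\perp$. Hence $v_i$ is a multiple of $w_i$, and evaluating inside $Q_i$ shows that the multiple is positive.

It follows that $p\ge0$ and $p^Tv_i\ge0$ imply $p^Tv_{i+1}\ge0$. By Farkas' lemma, $v_{i+1}\ge c_iv_i$ for some $c_i\ge0$. We have $c_i>0$ because $v_{i+1}$ has a negative coordinate. Take $a_1=1$ and $a_{i+1}=a_i/c_i$.

For $3\Rightarrow4$, let $\Psi_y$ be continuous and non-negative, with slope $a_iv_i(y)$ on $[i,i+1]$. Give it slope $-K$ below $1$ and $K$ above $m$, for a large $K$. This function is convex. The increments of $p^T\Psi(z)$ and of $p^TL_z$ have the same signs. So the optimal predictions are consecutive, and the minimizers of $p^T\Psi$ form their convex hull. A score that rounds to another prediction is at distance at least $1/2$ from this interval. For each $p$, the conditional surrogate excess risk of such scores is thus bounded away from zero. This is the calibration condition of [16], which implies consistency.

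Criterion (7) is derived in the appendix. □

For $k\ge3$, criterion (7) shows that $|y-z|^q$ has a consistent one-score convex method exactly when $q\ge1$. It excludes the zero-one loss and every such loss that is truncated before distance $k-1$.

The obstruction need not be visible at any single posterior. Take the zero-one loss on three labels, with a reject option of cost $1/4$. Every $p$ lies on a chord of the triangle contained in one cell $Q_z$: hold its largest coordinate fixed. Yet (8) fails for every numbering, because two disjoint corner cells must lie on the same side of the reject cell. So no convex objective with one score is consistent for this loss.

### 3.3 Calibration with several scores

By Result 1, every lower bound on $\kappa_d(\ell)$ applies to all convex objectives. We obtain two such bounds from the subgradient argument of [16].

**Result 3.** *(a) Fix $p\in\Delta_k$. Let $D$ be the dimension of the span of the vectors $L_z-L_{z'}$, restricted to the support of $p$, where $z,z'$ range over the optimal predictions at $p$. There is $c>0$ such that every convex objective with fewer than $D$ scores has $\operatorname{gap}(F)\ge c$.*

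*(b) For the zero-one loss, every convex objective with $d$ scores satisfies*

$$\operatorname{gap}(F)\ge\frac1{d+1}-\frac1k .$$

*Proof.* It suffices to bound $\kappa(\Psi)$ for a pointwise surrogate $\Psi$. Let $u$ minimize $p^T\Psi$, and choose $g_y\in\partial\Psi_y(u)$ with $\sum_yp_yg_y=0$. The fiber at $u$ contains the polytope

$$A=\Big\{p'\in\Delta_k:\ \sum_yp'_yg_y=0\Big\}.$$

(a) Let $V$ be the space of vectors that sum to zero and vanish outside the support of $p$. The vectors $L_z-L_{z'}$ are orthogonal to $p$, whereas $\mathbf 1$ is not. They therefore span a $D$-dimensional space of linear forms on $V$. Fix a $D$-dimensional subspace $V_0\subset V$ on which $\|e\|_*=\max_{z,z'}e^T(L_z-L_{z'})$ is a norm.

Since $d<D$, there is $e\in V_0$ with $\sum_ye_yg_y=0$ and $\|e\|=\min\{p_y:p_y>0\}$. Then $p\pm e\in A$, and

$$J\big(\tfrac12\delta_{p+e}+\tfrac12\delta_{p-e}\big)\ge\|e\|_*/2 .$$

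By equivalence of norms on $V_0$, this has a positive lower bound independent of $\Psi$.

(b) Take $p$ uniform and write it as the mean of a measure $\mu$ on the vertices of $A$. Each vertex has at most $d+1$ nonzero coordinates. Hence

$$J(\mu)=\int\max_yp'_y\,d\mu(p')-\frac1k\ge\frac1{d+1}-\frac1k.\qquad\square$$

The number $D$ is the feasible subspace bound of [16]. The quadratic lower bounds for pairwise disagreement and mean average precision [16], and for the multi-label $F_1$ loss [23], therefore hold for coupled objectives with tuned rules.

Part (b) shows that the $k-1$ scores of the free-threshold model cannot be reduced for the zero-one loss. For one score, it strengthens the counterexample of [14] to a lower bound of $1/2-1/k$ for every convex objective. This is nearly tight, since predicting a median has zero-one regret at most $1/2$.

### 3.4 Calibration in the ranking-based approach

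The absolute error satisfies (7), so regression with rounding is consistent for it. Pairwise methods with the hinge, logistic or exponential loss do not share this property.

**Result 4.** *Let $F=\mathbb E\,\Phi_{Y_1Y_2}\big(f(X_1)-f(X_2)\big)$, where each $\Phi_{yy'}:\mathbb R\to[0,\infty)$ is convex and differentiable at zero. If $k\ge4$, then $F$ is not consistent for the absolute error.*

*Proof.* Define the antisymmetric matrix $M_{yy'}=\Phi'_{yy'}(0)-\Phi'_{y'y}(0)$, and let $\pi$ be the law of $Y$. By convexity,

$$F(Y,f(X))\ge F(Y,0)+\mathbb E\big[f(X)\,\eta(X)^TM\pi\big].$$

So $f=0$ is a minimizer whenever $\eta(X)^TM\pi=0$ almost surely.

Let $v_i(y)$ be $1$ for $y\le i$ and $-1$ otherwise. Take a strictly positive $\pi\in\Delta_k$ with $\pi^Tv_i=0$, and suppose that $v_i$ is not a multiple of $M\pi$. Both vectors are orthogonal to $\pi$, so $v_i\notin\operatorname{span}(\mathbf 1,M\pi)$. Choose a small $e$ orthogonal to $\mathbf 1$ and $M\pi$ but not to $v_i$, and let $\eta(X)=\pi\pm e$ with equal probabilities. Then $f=0$ is a minimizer. The two posteriors have no common median, so $\mathcal E(0)>0$.

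Consistency thus forces $M\pi$ to be a nonzero multiple of $v_i$ for every such $\pi$. These $\pi$ span $v_i^\perp$, so $M$ has rank at most two. Its range also contains the independent vectors $v_1,\dots,v_{k-1}$. Hence $k\le3$. □

## 4 A Worked Example

Consider the zero-one loss with three classes and one score, as in the counterexample of [14]. We show that $\kappa_1(\ell)=1/3$, and that a non-convex form of adaptation does better.

For the lower bound, take $p$ uniform in the proof of Result 3. The polytope $A$ contains a chord of the triangle through $p$. Write $p$ as a mixture of its two endpoints. Each endpoint has a label in its support that the other lacks. Predicting that label at each endpoint is correct with probability $2/3$, against $1/3$ for a constant prediction. So $\kappa_1(\ell)\ge1/3$.

For the upper bound, regress $Y-2$ by least squares, which gives the score $t=p_3-p_1$. By symmetry assume $t\ge0$. The fiber is the segment from $(0,1-t,t)$ to $(\frac{1-t}2,0,\frac{1+t}2)$. For $t\ge1/2$, class 3 is optimal on the whole segment. For $t<1/2$, predict class 2 with probability $\frac{2(1-2t)}{3(1-t)}$ and class 3 otherwise. The regret at both endpoints is

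$$\omega(t)=\frac13-\frac{2t^2}{3(1-t)},$$

and we set $\omega(t)=0$ for $t\ge1/2$. Regret is convex in $p$, so it is at most $\omega(t)\le1/3$ on the fiber. Thus $\kappa_1(\ell)=1/3$, and by Result 1 no convex objective has a smaller gap than least squares.

Now fit three such models, one for each choice of the middle class, and keep the one with the smallest zero-one risk. Let $s=\max_yp_y-\min_yp_y$. At $p$, each model has regret at most $\min\{s,1/3\}$, and one has regret at most $\omega(s)$. The average regret is therefore at most $\min\{s,\ 2/9+\omega(s)/3\}$. This is at most $0.31$, because $\omega$ is non-increasing and $\omega(0.31)<0.25$.

For every $P$, the selected population minimizer thus has excess risk at most $0.31<1/3$. Adapting the surrogate to the distribution does help here, and no convex objective achieves this improvement.

## 5 Conclusion and Future Work

We have shown that shared parameters, comparisons between samples and tuned prediction rules leave the optimal worst-case excess risk of convex methods unchanged. For ordinal regression, a consistent convex method with one score exists exactly when a suitable regression loss followed by rounding is already consistent. These statements concern unrestricted scores. Learned thresholds can still be valuable in a small function class, such as linear functions.

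Three questions remain open. First, Result 1 is an equality of infima. For $d\ge2$ we have not shown that $\kappa_d(\ell)=0$ yields one exactly calibrated pointwise surrogate, as it does for $d=1$. Second, the proof does not control the constant $C$, so coupling might still improve rates of convergence. Third, our theorem does not cover shared parameters that break joint convexity, such as a learned output layer. The example of Section 4 suggests that their optimal excess risk may be a different quantity.

## 6 Appendix

*Proof of Lemma 1.* Property (A1) holds because partial minimization preserves convexity. Since $\Phi\ge0$,

$$\nu'\le e^t\nu\quad\Longrightarrow\quad F(\nu')\le e^{bt}F(\nu),\tag{9}$$

which gives (A3).

For each $\theta$, the function $\Phi$ is finite and convex in the scores, hence continuous in them. So $F$ is upper semicontinuous on laws supported in $[k]\times B_r$.

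For lower semicontinuity, let $\nu_n\to\nu$ and fix $t\in(0,1)$. Partition $[k]\times B_r$ into finitely many cells $C$, each with a single label, diameter at most $t$ and $\nu$-null boundary. For large $n$, the law

$$\tilde\nu_n=\sum_{C:\,\nu(C)>0}\nu(C)\,\nu_n(\cdot\mid C)$$

satisfies $\tilde\nu_n\le e^t\nu_n$. Couple $(Y,U)\sim\nu$ and $(Y,\tilde U)\sim\tilde\nu_n$ so that they lie in the same cell. Then $U=(1-t)\tilde U+tV$, where $V=\tilde U+(U-\tilde U)/t\in B_{r+1}$. Fix $\theta_0\in\Theta$, and let $M$ bound $\Phi(\cdot,\cdot,\theta_0)$ for scores in $B_{r+1}$. By (A1) and (9),

$$F(\nu)\le e^{bt}F(\nu_n)+tM .$$

Let $n\to\infty$ and then $t\to0$. □

*Proof of Lemma 2.* The set $\mathcal G$ of pairs $(u,p)$ with $p$ in the fiber at $u$ is compact, so the supremum is attained. Taking $\eta(X)\sim\mu$ on a single fiber, with the corresponding constant score, shows that $\operatorname{gap}(\mathcal R_\Psi)\ge\kappa(\Psi)$.

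We have $J(\mu)=\min_{h\in\Delta_m}\int\operatorname{reg}(p,h)\,d\mu$. By the minimax theorem, for each $u$ there is $h_u\in\Delta_m$ with $\operatorname{reg}(p,h_u)\le\kappa(\Psi)$ on the fiber at $u$. The set of $u'$ whose fiber contains some $p$ with $\operatorname{reg}(p,h_u)\ge\kappa(\Psi)+\varepsilon$ is compact. Its complement is therefore an open neighborhood of $u$. Combine the $h_u$ by a partition of unity subordinate to these neighborhoods. This gives a continuous $h$ with $\operatorname{reg}(p,h(u))<\kappa(\Psi)+\varepsilon$ on $\mathcal G$.

Consider the closed set of pairs $(u,p)$ where this inequality fails. On it, the function $p^T\Psi(u)-\min_vp^T\Psi(v)$ is positive and continuous, and it tends to infinity with $\|u\|$. It is thus at least some $1/C>0$. Since $\operatorname{reg}\le1$, for all $(u,p)$ we get

$$\operatorname{reg}(p,h(u))\le\kappa(\Psi)+\varepsilon+C\Big(p^T\Psi(u)-\min_vp^T\Psi(v)\Big).$$

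Integrating, and using $\mathcal R_\Psi^*=\mathbb E\min_v\eta(X)^T\Psi(v)$, proves the stated bound. It also gives $\operatorname{gap}(\mathcal R_\Psi)\le\kappa(\Psi)$. □

*Proof of Lemma 3.* Let $U_1,U_2,\dots$ be conditionally independent copies of $U$ given $Z$. Each $(Y,U_i)$ has the law of $(Y,U)$. By (A1), $F(Y,\frac1n\sum_{i\le n}U_i)\le F(Y,U)$. The averages are uniformly bounded and converge in probability to $\mathbb E[U\mid Z]$. Property (A2) concludes. □

*Proof of Lemma 4.* The laws on $[k]\times B_r$ form a compact set for the Wasserstein distance. On it, $F$ is uniformly continuous and bounded by some $M$. Choose $\tau$ so that, for $B_r$-valued $U$ and $U'$, the bound $\mathbb E\|U-U'\|^2\le2\tau M$ implies $|F(Y,U)-F(Y,U')|\le\varepsilon$.

For $(Y,S)\sim\nu$, minimize

$$F(Y,w_{Y,S})+\frac1{2\tau}\,\mathbb E\|S-w_{Y,S}\|^2$$

over arrays $(w_{y,s})$ with entries in $B_r$. This function is jointly continuous in $(\nu,w)$. It is strictly convex in $w$ because $\nu$ has full support. The minimizer $w$ is therefore unique and continuous in $\nu$. Put

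$$g_{y,s}=(s-w_{y,s})/\tau,\qquad W=w_{Y,S},\qquad G=g_{Y,S}.$$

Then $\|g_{y,s}\|\le2r/\tau$. The optimality condition reads

$$F(Y,U)\ge F(Y,W)+\mathbb E\langle G,U-W\rangle\tag{10}$$

for every $B_r$-valued function $U$ of $(Y,S)$. By Lemma 3 with $Z=(Y,S)$, it extends to every $B_r$-valued random vector $U$.

(i) Comparing with the array $w_{y,s}=s$ gives $\mathbb E\|S-W\|^2\le2\tau M$. Hence $F(Y,W)\ge F(Y,S)-\varepsilon$. Also $\mathbb E\langle G,S-W\rangle=\tau\,\mathbb E\|G\|^2\ge0$. Substituting both in (10) proves (i).

(ii) Fix $y$ and distinct points $s_1,\dots,s_n\in\mathcal S$, and set $s_{n+1}=s_1$. Let $a=\min_i\nu(y,s_i)$. On the event $\{Y=y,S=s_i\}$, set $U=w_{y,s_{i+1}}$ with conditional probability $a/\nu(y,s_i)$. In all other cases set $U=W$. This moves mass $a$ around a cycle, so $(Y,U)$ and $(Y,W)$ have the same law. By (10),

$$\sum_{i=1}^n\langle g_{y,s_i},\ w_{y,s_{i+1}}-w_{y,s_i}\rangle\le0 .$$

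The pairs $(w_{y,s},g_{y,s})$, $s\in\mathcal S$, thus form a cyclically monotone set. Every such set lies in the graph of the subdifferential of a closed proper convex function [18, Theorem 24.8]. Let $\phi_y$ be the maximum of the corresponding finitely many supporting affine functions. Then $\phi_y$ is convex and $(2r/\tau)$-Lipschitz, and $g_{y,s}\in\partial\phi_y(w_{y,s})$. Its Moreau envelope

$$\Psi^\nu_y(u)=\min_v\Big\{\phi_y(v)+\frac1{2\tau}\|u-v\|^2\Big\}$$

is convex and differentiable, with a gradient that is bounded by $2r/\tau$ and $1/\tau$-Lipschitz. At $u=s=w_{y,s}+\tau g_{y,s}$, the minimum is attained at $v=w_{y,s}$. Hence $\nabla\Psi_y^\nu(s)=g_{y,s}$. □

*Proof of Result 2, criterion (7).* Suppose that condition 3 holds for some numbering. For each $y$, the successive differences of $\ell(y,\cdot)$ along the numbering have non-decreasing signs, and the minimum is attained only at $y$. So $\ell(y,\cdot)$ increases strictly as one moves away from $y$ in the numbering. If $y'$ lies between $y$ and $y''$ in the numbering, it follows that $|y-y''|>\max\{|y-y'|,|y'-y''|\}$. The numbering is therefore the natural one or its reverse, and $D_0,\dots,D_{k-2}$ are positive. Condition 3 is invariant under reversal, so we may use the natural numbering.

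Criterion (7) also implies that $D_0,\dots,D_{k-2}$ are positive, by induction with $j'=0$. We may thus assume this in both directions.

We have $v_i(y)=D_{i-y}$ for $y\le i$ and $v_i(y)=-D_{y-i-1}$ for $y>i$. The inequality $a_iv_i\le a_{i+1}v_{i+1}$ always holds at $y=i+1$. At the other coordinates it says that

$$\frac{D_j}{D_{j+1}}\le\frac{a_{i+1}}{a_i}\le\frac{D_{j'+1}}{D_{j'}}\qquad\text{for }0\le j\le i-1,\quad0\le j'\le k-i-2 .$$

Suitable ratios exist for every $i\in[k-2]$ exactly when (7) holds. □
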